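# Sample Size Limits for Nonparametric Tree-Guided Feature Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

When covariates are the leaves of a known tree, a regression function may depend on them only through sums over a few subtrees. Manage, Wang and Wells showed that these subtrees can be selected consistently when the number $p$ of covariates is fixed, and proposed an extension to $p\gg n$. We determine how far such an extension can go. We consider covariates in $[-1,1]^p$ with a bounded second-moment matrix, and independent errors of bounded variance. The number $s$ of aggregates, the bounds on partial derivatives, and a small minimum signal strength are held fixed. On the full binary tree, the minimax sample size for exact selection is of order $p^{s/4}$ for independent covariates and is $p^{s/3+o(1)}$ under unknown dependence. Estimating the regression function or its gradient requires at least order $p^{s/2}$ observations. In particular, uniformly consistent selection with $p\gg n$ is impossible on this tree once $s\ge4$. For independent covariates we obtain the exact order on every tree, and for dependent covariates the exact exponent on every tree of bounded degree.

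## 1 Introduction

Covariates often come with a hierarchy: species belong to genera, and voxels belong to brain regions. An analyst must then decide at what resolution they affect the response. Summing covariates within subtrees is especially attractive in nonparametric regression, where it can turn a function of thousands of variables into a function of a handful.

Manage, Wang and Wells (2026), henceforth MWW, formalize the correct resolution as a *target aggregation set*. Their estimator, KR-TEXAS, recovers this set for fixed $p$, given a minimum signal strength and a consistent pilot estimator of the gradient. The first extension they propose is to $p\gg n$.

Ordinary variable selection suggests that this should be possible, since a fixed number of relevant variables can be found from order $\log p$ observations. However, a sum of $N$ independent covariates spreads over a range of order $\sqrt N$, and deciding whether one leaf belongs to the sum requires resolving changes of order one. We show that this makes the sample size polynomial in $p$, and we identify the exponents.

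### 1.1 Contribution

Let $V_1$ be the largest product of the sizes of at most $s$ disjoint subtrees. Under the assumptions of Section 3, which keep sparsity, smoothness and signal strength fixed, there are three thresholds.

1. With independent covariates, selection takes $V_1^{1/4}$ observations up to a logarithmic factor, which we determine for every tree.
2. With unknown dependence, selection takes $V_1^{1/3+o(1)}$ observations on trees of bounded degree.
3. Below order $V_1^{1/2}$, neither the regression function nor its gradient can be estimated consistently.

The lower bounds apply to all procedures and at every fixed order of smoothness. The upper bounds come from a selector that knows neither the design nor the error distribution. Hence, over a polynomial range of sample sizes, the target can be recovered although no pilot of the kind required by MWW exists.

### 1.2 Previous work

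Yan and Bien (2021) study tree-guided aggregation in high-dimensional linear models, and Li and Wang (2026) prove group recovery in a linear compositional model. In nonparametric regression without aggregation, Comminges and Dalalyan (2012) show that the threshold at fixed sparsity and signal strength is $n\asymp\log p$.

Closest to our first threshold, Beretta, Harms and Koch (2026) consider noiseless Boolean functions of $k$ out of $p$ variables. At fixed accuracy, feature selection takes order $\{2^k\log\binom pk\}^{1/2}+\log\binom pk$ observations, for both uniform and arbitrary designs. We borrow the idea of examining observations that collide on a candidate set. Our collisions are inexact and our responses are noisy, and the two classes of designs then have different exponents.

Devroye et al. (2018) use neighboring responses to estimate residual variance and assess feature relevance. Aronow and Lopatto (2026) and Dobriban et al. (2026) study variance estimation under rough designs in fixed dimension. Characteristic functions of differences of replicates are a standard tool in deconvolution (Delaigle et al., 2008). Our lower bound under dependence hides informative collisions among uninformative ones. This device comes from closeness testing (Batu et al., 2013; Valiant, 2011), and we use the randomized form of Diakonikolas and Kane (2016).

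Section 2 describes the model and the selector, Section 3 states the results, and Section 4 evaluates them on two trees. Proofs are in the Appendix.

## 2 Methodology

### 2.1 Model

We observe $n$ i.i.d. copies of $(X,Y)$, where
$$Y=m(X)+\varepsilon .$$
The $p\ge2$ coordinates of $X$ are the leaves of a known rooted tree whose internal nodes have at least two children. Let $\mathrm{le}(v)$ be the set of leaves at or below node $v$, let $N_v=|\mathrm{le}(v)|$, and let $\tilde x_v=\sum_{j\in\mathrm{le}(v)}x_j$. For a set $J$ of nodes, define the matrix $A_J$ by $A_Jx=(\tilde x_v)_{v\in J}$.

Following MWW, the target aggregation set $I^\star$ consists of the highest nodes $v$ for which the functions $\partial_jm$, $j\in\mathrm{le}(v)$, coincide and are not identically zero. A set $J$ is a *super-model* of $I$ if the row span of $A_J$ contains that of $A_I$.

Fix $s\ge1$. A *candidate* is a possibly empty set of at most $s$ nodes with disjoint leaf sets. There are at most $(2p)^s$ candidates. The *volume* of a candidate is
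$$V(J)=\prod_{v\in J}N_v .$$
We list the volumes of the nonempty candidates, with multiplicity, as $V_1\ge V_2\ge\cdots$. The root gives $V_1\ge p$.

### 2.2 Estimator: selection by matched pairs

If two observations nearly agree on the correct aggregates, their responses differ by little more than noise. For a candidate that loses information, some such pairs also differ substantially in mean. The selector looks for these pairs.

A *grid* is a finite family of disjoint cells in $[-1,1]^p$. Within each cell, match the first observation with the second, the third with the fourth, and so on. Let $M$ be the number of pairs and define
$$\hat\phi(t)=\frac1M\sum_{\text{pairs }(i,i')}\cos\{t(Y_i-Y_{i'})\}.$$
For a symmetric law $G$, write $\phi_G(t)=\int\cos(tx)\,dG(x)$. If $G$ is the symmetrized empirical law of the paired differences $m(X_i)-m(X_{i'})$, then
$$\mathbb E\{\hat\phi(t)\mid\text{covariates}\}=\chi(t)\phi_G(t),\qquad \chi(t)=|\mathbb Ee^{\mathrm it\varepsilon}|^2. \tag{1}$$
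The unknown factor $\chi$ is common to all grids, so it can be cancelled by comparing two of them.

Let $\delta$ be the signal strength in Assumption 3 below. Choose $h\in(0,1]$ and an integer $k\ge1$. Among symmetric laws on $[-2,2]$, let $\mathcal G_0$ contain those supported in $[-2sh,2sh]$, and let $\mathcal G_1(\theta)$ contain those giving mass at least $\theta$ to $\{|x|\ge\sqrt\delta\}$.

A comparison of distinct candidates $I,J$ uses one grid for each, thresholds $\theta_I,\theta_J$, and a tolerance $\rho$. We say that $I$ *survives* $J$ if both grids contain pairs and there are $F\in\mathcal G_0$ and $G\in\mathcal G_1(\theta_J)$ such that
$$|\hat\phi_I(t)\phi_G(t)-\hat\phi_J(t)\phi_F(t)|\le\rho\qquad\text{for }t=0,\tfrac1{2k},\dots,\tfrac k{2k}. \tag{2}$$
The selector returns a candidate that survives every other candidate, and returns $\emptyset$ if there is none.

Comparing variances alone would leave a bias of order $h^2$. This is too large under dependence, where the fraction of informative pairs can be polynomially small. Using $k$ frequencies reduces the bias to order $h^{2k}$.

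#### 2.2.1 Construction of grids and thresholds

The selector uses a Poisson number of observations with mean $\nu=n/2$, and returns $\emptyset$ if this number exceeds $n$. Given a region $\Omega$ and a set $B$ of nodes, let $\mathcal C(B)$ be the partition of $\Omega$ by the values of $(\lfloor\tilde x_v/h\rfloor)_{v\in B}$. A candidate that is a super-model of its opponent always has threshold zero. The remaining choices are as follows.

*Independent covariates.* Take $\Omega=[-1,1]^p$, the grids $\mathcal C(I)$ and $\mathcal C(J)$, and $k=s$. The mesh $h$, the common nonzero threshold $\theta$, and $\rho$ are constants chosen in Appendix A.1.

*Dependent covariates.* Given $\eta>0$, put
$$h=V_1^{-\eta/s},\quad k=\lceil s/\eta\rceil,\quad R=\sqrt{32s/\delta},\quad \ell=(s+1)\log(2p).$$
Let $\Omega$ be the part of the cube where $|\tilde x_v|\le R\sqrt{N_v}$ for all $v\in I\cup J$. Use the grids $\mathcal C(I)$ and $\mathcal C(J)$, with one exception. If $J$ is a super-model of $I$, delete from $J$ one largest node at or below each node of $I$, call the remainder $J'$, and give $J$ the grid $\mathcal C(I\cup J')$. The same rule applies with $I$ and $J$ exchanged. The nonzero thresholds and the tolerance are
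$$\theta_B=\frac{S_B}{M_B},\qquad \rho=\sqrt{\frac{8\ell}{\min(M_I,M_J)}},$$
where
$$S_B=\frac{\delta^2\nu^2}{768(\nu+H_B)},\qquad H_B=(4R/h)^{|B|}\sqrt{V(B)}.$$

#### 2.2.2 Practical concerns

Condition (2) is linear in $(F,G)$, so each comparison is a convex feasibility problem. However, the selector enumerates all candidates, needs $s$ and $\delta$, and uses conservative constants. Its purpose is to show that the lower bounds are attainable.

## 3 Theoretical guarantees

The first two assumptions fix the scale of the problem.

**Assumption 1.** $X\in[-1,1]^p$, and the eigenvalues of $\mathbb E(XX^\top)$ are at most $1$. The error is independent of $X$, with mean zero and variance at most $1$.

**Assumption 2.** For a fixed integer $\beta\ge1$, $m\in C^\beta(\mathbb R^p)$, and $m$ and its partial derivatives up to order $\beta$ are bounded in absolute value by $1$. Moreover, $|I^\star|\le s$.

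The third is the minimum signal condition of MWW (their Assumption 4).

**Assumption 3.** $\mathbb E\,\mathrm{var}\{m(X)\mid A_JX\}\ge\delta$ for every set $J$ of nodes that is not a super-model of $I^\star$.

MWW bound $|X|_2$ and $|Y|$, and impose a lower bound on the design density. We bound the coordinates of $X$ instead, as in their simulations. This change is needed to study growing aggregates. Indeed, omitting one relevant leaf $j$ in Assumption 3 gives $\delta\le\mathbb EX_j^2$, so a fixed bound on $|X|_2$ would allow only boundedly many relevant leaves.

Let $\mathcal P$ be the class of models satisfying Assumptions 1–3, and let $\mathcal P_{\rm ind}$ be the subclass in which $X$ has independent coordinates. For either class, let $n^\star$ be the least $n\ge1$ at which some selector satisfies $P(\hat I=I^\star)\ge3/4$ throughout the class. A majority vote over disjoint subsamples gives uniform consistency whenever $n/n^\star\to\infty$.

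Throughout, $0<\delta\le\delta_0$, where $\delta_0=\delta_0(s,\beta)\le1$ is a positive constant. The positive constants $c,C$ depend only on $s,\beta,\delta$, and never on the tree.

**Theorem 1 (independent covariates).** *For every tree,*
$$c\,\Psi\le n^\star(\mathcal P_{\rm ind})\le C\,\Psi,\qquad \Psi=\max_r V_r^{1/4}\sqrt{\log(r+1)}.$$
*The lower bound holds when $X$ is known to be uniform on $[-1,1]^p$. Moreover, for this design, any one error law allowed by Assumption 1, and every $r$, each selector satisfies*
$$\inf_m P(\hat I=I^\star)\le\frac1r+\frac{Cn^2}{\sqrt{V_r}}, \tag{3}$$
*where $m$ ranges over the functions satisfying Assumptions 2 and 3.*

In particular, (3) applies to bounded and to noiseless responses. Dependence raises the exponent, even though Assumption 1 keeps the spread of each aggregate at most $\sqrt{N_v}$.

**Theorem 2 (dependent covariates).** *For every $\eta>0$ and every tree with $p\ge p_0(s,\delta,\eta)$,*
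$$c\,V_2^{1/3}\le n^\star(\mathcal P)\le V_1^{1/3+\eta}.$$
*The lower bound holds when the errors are known to be standard normal.*

If every node has at most $D$ children, then $V_2\ge V_1/D$. To see this, take a candidate of largest volume and replace one of its internal nodes by its largest child. Hence $n^\star(\mathcal P)=V_1^{1/3+o(1)}$ on trees of bounded degree.

Both selection thresholds lie below the threshold for estimation.

**Proposition 3 (estimation).** *Let $X$ be uniform on $[-1,1]^p$ and let $n\le c\sqrt{V_1}$. For any estimator of $m$, there is a model in $\mathcal P_{\rm ind}$ with this design under which*
$$P\big(\|\hat m-m\|^2_{L^2(P_X)}\ge c\big)\ge c .$$
*The same holds for the loss $\max_j\|\widehat{\partial_jm}-\partial_jm\|^2_{L^2(P_X)}$. Conversely, if $p\to\infty$ and $n/\sqrt{V_1}\to\infty$, then $m$ can be estimated consistently in $L^2(P_X)$, uniformly over $\mathcal P$.*

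Thus the pilot condition of MWW (their Assumption 3) cannot hold uniformly when $n\le c\sqrt{V_1}$, even if the pilot uses the tree.

## 4 Examples

Consider first the full binary tree, with $p$ a power of two. Taking $s$ nodes at depth $\lceil\log_2s\rceil$ shows that $V_1\asymp p^s$. A candidate of volume at least $2^{-j}p^s$ uses only nodes of depth at most $j$, so there are at most $2^{(j+1)s}$ such candidates. Since $2^{-j/4}\sqrt{j+1}$ is bounded, $\Psi\asymp p^{s/4}$.

Next consider the caterpillar, the binary tree whose internal nodes form a path. A candidate contains at most one internal node. Hence $V_1=p$, while at least $p/2$ candidates have volume at least $p/2$.

| Tree | Selection, independent | Selection, dependent | Estimation of $m$ |
|---|---|---|---|
| Full binary | $p^{s/4}$ | $p^{s/3+o(1)}$ | $p^{s/2}$ |
| Caterpillar | $p^{1/4}\sqrt{\log p}$ | $p^{1/3+o(1)}$ | $p^{1/2}$ |

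On the full binary tree, uniformly consistent selection along some sequence with $p/n\to\infty$ is therefore possible exactly when $s\le3$ for independent covariates. For dependent covariates it is possible exactly when $s\le2$.

The simulations of MWW include uniform covariates on this tree with five aggregates. For $s=5$, (3) shows that the worst-case success probability of every method tends to zero when $p/n^{4/5}\to\infty$. This concerns the whole function class, not the particular functions they simulate.

## 5 Discussion

Aggregation reduces the number of arguments of the regression function, but it enlarges their ranges. At fixed signal strength, the resulting cost is a power of the largest product of subtree sizes. The power is smaller for selecting the resolution than for fitting the function, so selection that relies on a uniformly consistent gradient pilot cannot be minimax optimal.

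Three questions remain. Theorem 2 leaves a subpolynomial gap, and it may leave a larger one on trees with $V_2\ll V_1$. Its lower bound uses discrete designs and normal errors, and we have not determined the exponent for densities bounded below on the cube or for bounded errors. Finally, we have not tracked the dependence on $s$ and $\delta$.

# Appendix

We use the following consequence of the Berry–Esseen theorem. If $Z$ is a sum of independent variables in $[-1,1]$, then for an absolute constant $C$,
$$\sup_zP(|Z-z|\le2)\le \frac{C}{\max\{1,\mathrm{sd}(Z)\}}. \tag{4}$$
We also use Chernoff's bound: a sum of independent Bernoulli variables, or a Poisson variable, with mean at least $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

## A Proofs of the upper bounds

If one candidate is a super-model of another, each leaf set of the latter is a union of leaf sets of the former. Consequently, distinct candidates cannot be super-models of each other, and every comparison has a nonzero threshold. Also, integrating the gradient along a segment gives
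$$|m(x)-m(x')|\le\sum_{v\in I^\star}|\tilde x_v-\tilde x'_v|. \tag{5}$$

We analyze an untruncated Poisson($\nu$) sample. Its size exceeds $n$ with probability at most $e^{-\nu/3}$, and otherwise every grid has $M\le\nu$. For a given grid, let $U$ be the number of pairs whose means differ by at least $\sqrt\delta$. Indexing cells by $z$, put
$$\lambda_z=\nu P(X\in z),\qquad \omega(\lambda)=\frac{\lambda^2}{1+\lambda},\qquad \mu=\sum_z\omega(\lambda_z).$$

**Lemma 1.**

(a) *$P(M<\mu/12)\le e^{-\mu/48}$, and $P(M>6\mu+x)\le e^{-x}$ for $x>0$.*

(b) *If at most $H$ cells carry probability at least $1/2$, then $\mu\ge\nu^2/\{4(\nu+H)\}$. Splitting each cell into at most $r$ pieces divides $\mu$ by at most $r$.*

(c) *Suppose $J$ is not a super-model of $I^\star$, and the cells are $\Omega\cap\{A_Jx\in Q_z\}$ for disjoint sets $Q_z$. Suppose at most $H$ cells carry probability at least $1-\delta/16$. Then $P(U<S)\le e^{-S/4}$, where $S=\delta^2\nu^2/\{768(\nu+H)\}$.*

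*Proof.* (a) Write the count $Z$ in a cell as a sum of $\lceil\lambda\rceil$ independent Poisson variables of mean $\lambda/\lceil\lambda\rceil$. Each is at least $2$ with probability at least $(\lambda/\lceil\lambda\rceil)^2/6$. Hence $\lfloor Z/2\rfloor$ dominates a sum of independent Bernoulli variables of total mean at least $\omega(\lambda)/6$. Chernoff's bound gives the lower tail.

For $\lambda\le1$ we have
$$\mathbb Ee^{\lfloor Z/2\rfloor}\le1+\sum_{j\ge2}\frac{e^{j/2}\lambda^j}{j!}\le1+3\lambda^2 .$$
For $\lambda>1$ we have $\mathbb Ee^{Z/2}=e^{\lambda(\sqrt e-1)}$. Both bounds are at most $e^{6\omega(\lambda)}$, so Markov's inequality gives the upper tail.

(b) Both claims follow from the Cauchy–Schwarz inequality in the form
$$\sum_z q_z\omega(\lambda_z)\ge\frac{(\sum_z q_z\lambda_z)^2}{\sum_z q_z(1+\lambda_z)},\qquad q_z\ge0. \tag{6}$$
Apply it with $q_z=1$, first to the $H$ cells and then to the pieces of one cell.

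(c) Consider only the specified cells. Predict $m(X)$ by its mean on cell $z$ when $A_JX\in Q_z$, and by zero otherwise. Assumption 3 gives
$$\delta\le\sum_zP(X\in z)\,\mathrm{var}\{m(X)\mid X\in z\}+\delta/4 .$$
Let $q_z$ be the probability that two independent draws from cell $z$ have means at least $\sqrt\delta$ apart. Twice the conditional variance is at most $\delta+4q_z$, so $\sum_zq_z\lambda_z\ge\nu\delta/8$.

Given the counts, each pair in cell $z$ contributes to $U$ independently with probability $q_z$. As in (a), $U$ therefore dominates a sum of independent Bernoulli variables of mean at least $\sum_zq_z\omega(\lambda_z)/6$. By (6), this is at least $2S$. ∎

Write $G_B$ for the law in (1) on the grid of candidate $B$. By Hoeffding's inequality, conditionally on the covariates, the event
$$|\hat\phi_B(t)-\chi(t)\phi_{G_B}(t)|\le\rho/2\quad\text{at all frequencies in (2)} \tag{7}$$
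fails with probability at most $2k\exp(-M_B\rho^2/8)$.

**Lemma 2.** *There is a constant $C_k$, depending only on $k,s,\delta$, with the following property. Suppose both grids contain pairs and satisfy (7). Suppose also that $G_I\in\mathcal G_0$, that $U_J\ge\theta_JM_J$, and that*
$$\max(\theta_I,\theta_J)>C_k(h^{2k}+\rho). \tag{8}$$
*Then $I$ survives $J$, and $J$ does not survive $I$.*

*Proof.* Taking $F=G_I$ and $G=G_J$ verifies (2), so $I$ survives $J$.

Suppose that $J$ survives $I$, with witnesses $F\in\mathcal G_0$ and $G\in\mathcal G_1(\theta_I)$. By (7),
$$\chi(t)\,|\phi_{G_J}(t)\phi_G(t)-\phi_{G_I}(t)\phi_F(t)|\le2\rho .$$
For $t\le1/2$ we have $\chi(t)\ge1-t^2\ge3/4$. Thus the characteristic functions of the convolutions $G_J*G$ and $G_I*F$ differ by at most $3\rho$ at every frequency in (2).

By the binomial theorem,
$$q(x):=\sin^{2k}\Big(\frac x{4k}\Big)=\sum_{j=0}^kb_j\cos\Big(\frac{jx}{2k}\Big),\qquad\sum_j|b_j|=1.$$
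Since $G_I*F$ is supported in $[-4sh,4sh]$, it follows that
$$\int q\,d(G_J*G)\le(sh/k)^{2k}+3\rho .$$
On the other hand, $G_J*G$ is supported in $[-4,4]$. By symmetry of its two factors, it gives mass at least $\max(\theta_I,\theta_J)/2$ to $\{|x|\ge\sqrt\delta\}$. For $\sqrt\delta\le|x|\le4$ we have $q(x)\ge(\sqrt\delta/8k)^{2k}$. This contradicts (8) when $C_k$ is large enough. ∎

The selector returns $I^\star$ if Lemma 2 applies to every comparison involving $I^\star$, with $I^\star$ in the role of $I$.

### A.1 Upper bound in Theorem 1

For a candidate $B$, put
$$\tau_B=\prod_{v\in B}\max\{1,\mathrm{sd}(\tilde X_v)\}\le\sqrt{V(B)},\qquad w_B=\frac{\nu^2}{\nu+\tau_B}.$$
The coordinates of $A_BX$ are independent. By (4), each cell has probability at most $C/\tau_B$, so $\mu_B\le\nu\min(1,C\nu/\tau_B)\le Cw_B$. By Chebyshev's inequality, at most $Ch^{-s}\tau_B$ cells carry probability at least $1-\delta/16$.

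Lemma 1 now shows that, except with probability $C\exp(-ch^sw_B)$,
$$ch^sw_B\le M_B\le Cw_B,$$
and also $U_B\ge ch^sw_B$ if $B$ is not a super-model of $I^\star$. These constants do not depend on $h$. In the latter case $U_B/M_B\ge c_1h^s$ for a constant $c_1>0$.

Set $\theta=c_1h^s$. Since $k=s$, we may fix $h$ so small that $C_kh^{2k}<\theta/2$, and then set $\rho=\theta/(2C_k)$. This gives (8), and (5) gives $G_{I^\star}\in\mathcal G_0$. Including the failure of (7), the error probability is at most
$$e^{-\nu/3}+C\sum_Be^{-cw_B}.$$

Suppose $\nu\ge C_0\Psi$ with $C_0\ge1$. The $r$th nonempty candidate has $w_B\ge\frac12\min(\nu,\nu^2/\sqrt{V_r})$. Here $\nu^2/\sqrt{V_r}\ge C_0^2\log(r+1)$. Also $\nu\ge cC_0p^{1/4}\ge c'C_0\log(r+1)$, because $r\le(2p)^s$. The empty candidate has $w_B\ge c\nu$. The error probability is therefore at most $C\sum_{r\ge1}(r+1)^{-cC_0}$, which is below $1/4$ for large $C_0$. ∎

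### A.2 Upper bound in Theorem 2

Take $n=\lfloor V_1^{1/3+\eta}\rfloor$. In this proof constants may depend on $\eta$, and limits are uniform over trees as $p\to\infty$. Put $H=(4R/h)^s\sqrt{s^sV_1}$. Then $\nu\le H$, and
$$H\asymp V_1^{1/2+\eta},\qquad \nu^2/H\asymp V_1^{1/6+\eta}\gg\ell,\qquad \nu^3/H^2\asymp V_1^\eta\gg\ell. \tag{9}$$

**The grids.** Since $\mathbb E\tilde X_v^2\le N_v$, we have $P(X\in\Omega)\ge1-\delta/16$. The grid $\mathcal C(B)$ of a candidate has at most $H_B\le H$ cells.

Suppose $J$ is a super-model of $I$. Then $|I|+|J'|=|J|$ and $V(I)V(J')\le s^sV(J)$. Hence $\mathcal C(I\cup J')$ has at most $H_IH_{J'}\le H$ cells. Each deleted aggregate equals an aggregate of $I$ minus aggregates of $J'$. Within a cell of this grid, therefore,
$$\sum_{v\in J}|\tilde x_v-\tilde x'_v|\le(|I|+2|J'|)h\le2sh .$$
By (5), $G_{I^\star}\in\mathcal G_0$ in every comparison involving $I^\star$.

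**The counts.** By Lemma 1 and (9), the following statements hold in such a comparison, except with probability $O(e^{-\ell})$. Both grids satisfy (7) and
$$c\nu^2/H\le\mu_B/12\le M_B\le\min(7\mu_B,\nu).$$
The opponent $B$ of $I^\star$ satisfies $U_B\ge\theta_BM_B$. A union bound over the at most $(2p)^s$ opponents costs $O(1/p)$.

**Verification of (8).** Each nonzero threshold is at least $c\nu/H\asymp V_1^{-1/6}$, whereas $h^{2k}\le V_1^{-2}$. It remains to prove that $\max(\theta_I,\theta_J)/\rho\to\infty$. This does not depend on which candidate is $I^\star$.

If neither candidate is a super-model of the other, let $M=\min(M_I,M_J)$. Then
$$\frac{\max(\theta_I,\theta_J)^2}{\rho^2}\ge\frac{c\nu^4}{\ell H^2M}\ge\frac{c\nu^3}{\ell H^2}\to\infty .$$

Otherwise, say that $J$ is a super-model of $I$. If $H_I<\nu$, then $\theta_I\ge c$ and $\rho\to0$. If $H_I\ge\nu$, use the fact that the grid of $J$ refines that of $I$. Lemma 1(b) gives $\mu_J\ge\mu_I/H_{J'}$, so $\min(M_I,M_J)\ge M_I/(84H_{J'})$. Therefore
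$$\frac{\theta_I^2}{\rho^2}\ge\frac{cS_I^2}{\ell H_{J'}M_I}\ge\frac{c\nu^3}{\ell H_I^2H_{J'}}\ge\frac{c\nu^3}{\ell H^2}\to\infty .$$
Lemma 2 completes the proof. ∎

## B Proofs of the lower bounds

Assumption 3 concerns all sets of nodes, however large. The next lemma reduces it to changes in one or two coordinates. For a candidate $I$, an *$I$-move* is a vector $u=e_j$ or $u=e_j-e_l$ with $A_Iu\ne0$.

**Lemma 3.** *Let $m(x)=g(A_Ix)$ with $g$ smooth. Suppose that $\mathbb E\{m(X)-f(X)\}^2\ge\delta$ for every $I$-move $u$ and every measurable $f$ that is constant on lines parallel to $u$. Then $I^\star=I$ and Assumption 3 holds.*

*Proof.* The hypothesis implies that $m$ is not constant in the direction of any $I$-move. Hence the leaves under a node of $I$ share a nonzero derivative, which differs from that of every other leaf. Leaves under no node of $I$ have derivative zero. Thus $I^\star=I$.

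For any set $J$, group the leaves covered by $J$ according to the lowest node of $J$ covering them. By induction up the tree, $A_Jx=0$ exactly when $x$ sums to zero on every group. So $\ker A_J$ is spanned by vectors of the forms $e_j$ and $e_j-e_l$. If $J$ is not a super-model of $I$, then $\ker A_J\not\subseteq\ker A_I$, and one of these vectors is an $I$-move. Apply the hypothesis to $f(X)=\mathbb E\{m(X)\mid A_JX\}$. ∎

### B.1 Lower bounds in Theorem 1

**The prior.** Let $X$ be uniform on the cube. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. For a candidate $I$ of size $d\ge1$, draw i.i.d. uniform phases $\xi_l\in[0,2\pi]$, $l\in\mathbb Z^d$, and put
$$\Theta(z)=\sum_l\xi_l\prod_{i=1}^d\psi(z_i-l_i).$$
At most $3^d$ terms are nonzero at any point. Let $\Lambda=\Lambda(s)\ge2\pi$ bound the first partial derivatives of $\Theta$, and define
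$$m(x)=a\cos\Phi(A_Ix),\qquad\Phi(z)=3\Lambda\sum_{i=1}^d i\,z_i+\Theta(z).$$
A small enough $a=a(s,\beta)\in(0,1]$ ensures the derivative bounds of Assumption 2 for every draw.

Along an $I$-move $u$, the derivative of $\Phi(A_Ix)$ has absolute value between $\Lambda$ and $(3s+2)\Lambda$. Given the line through $X$ in direction $u$, the position of $X$ is uniform on a segment. Measured in multiples of $u$, its length is $2$ or $2-|X_j+X_l|$. This length lies in $[1,2]$ with probability at least $3/4$.

On such a segment, $\Phi$ sweeps a full period with density at least $1/\{2(3s+2)\Lambda\}$. The conditional variance of $m$ is thus at least $\pi a^2/\{2(3s+2)\Lambda\}$. By Lemma 3, every draw is admissible and has $I^\star=I$, provided $\delta_0$ is small enough.

**Comparison with noise.** Call observation $i$ *crowded* if $|A_I(X_i-X_{i'})|_\infty<2$ for some $i'<i$. By (4), the expected number of crowded observations is at most $Cn^2/\sqrt{V(I)}$.

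If $i$ is not crowded, the phase indexed by $\lfloor A_IX_i\rfloor$ affects no earlier response, and it enters $\Phi(A_IX_i)$ with coefficient one. Given all covariates and all earlier responses, $Y_i$ then has the law $Q$ of $a\cos\xi+\varepsilon$, with $\xi$ uniform.

Let $P_I$ be the law of the sample averaged over the prior. Let $P_0$ be the law under which the responses are i.i.d. from $Q$ and independent of the covariates. We have shown that
$$\mathrm{TV}(P_I,P_0)\le Cn^2/\sqrt{V(I)}.$$
One of the $r$ largest candidates has $P_0(\hat I=I)\le1/r$, which proves (3).

**The logarithmic factor.** Now take $\varepsilon\sim N(0,1/2)$. For a crowded observation, both the conditional law of $Y_i$ and $Q$ are mixtures of laws $N(b,1/2)$ with $|b|\le1$. By convexity, their Kullback–Leibler divergence is at most $4$. The chain rule gives
$$\mathrm{KL}(P_I,P_0)\le Cn^2/\sqrt{V(I)}.$$

The law $Q$ has mean zero and variance at most $1$. So $P_0$ is itself admissible, with $m=0$ and $I^\star=\emptyset$. If a selector succeeds with probability at least $3/4$ throughout the class, one of the $r$ largest candidates therefore has $P_0(\hat I=I)\le1/(4r)$ and $P_I(\hat I=I)\ge3/4$. By data processing,
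$$\frac{Cn^2}{\sqrt{V_r}}\ge\frac34\log(4r)-\log2\ge\frac12\log(r+1).$$
Maximizing over $r$ gives $n\ge c\Psi$. ∎

### B.2 Lower bound in Theorem 2

Let $I$ and $J$ be the two candidates of largest volume. We build many translates of one small design, and give random weights to the translates.

**A design with bounded aggregates.** Group together leaves that have the same column in $A_{I\cup J}$. At most $2s$ groups have a nonzero column. Let $W$ be uniform on the vectors in $\{-1,1\}^p$ whose sum over each group lies in $[-2,2]$. The entries of $A_IW$ and $A_JW$ are then integers in $[-4s,4s]$.

The groups are independent, and the coordinates within each are centered and exchangeable. For a group of size $N\ge2$, the covariance has eigenvalue at most $4/N$ along the constant vector, and its other eigenvalues are at most $N/(N-1)$. Hence $\mathbb E(WW^\top)$ has eigenvalues at most $2$.

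With probability at least $1/4$, $W_j=-1$ and the group of $j$ has nonpositive sum. In that case $W+2e_j$ is again in the support. The same holds with the signs reversed. The two coordinates of a move $e_j-e_l$ lie in different groups. Thus, for every $I$-move or $J$-move $u$,
$$P(W+2u\in\operatorname{supp}W)\ge1/16. \tag{10}$$

**Separated translates.** Let $\mathbf 1_v$ be the indicator of $\mathrm{le}(v)$. With independent $\zeta_v,\zeta_v'$ uniform on $[-1,1]$, put
$$t=\frac1{4\sqrt s}\Big(\sum_{v\in I}\frac{\zeta_v\mathbf 1_v}{\sqrt{N_v}}+\sum_{v\in J}\frac{\zeta'_v\mathbf 1_v}{\sqrt{N_v}}\Big).$$
Then $|t|_2\le1/2$. Conditioning on one of the two sums shows that $A_It$ and $A_Jt$ have densities bounded by $C/\sqrt{V_2}$.

Choose a maximal family $t_1,\dots,t_K$ in the support of $t$ whose images are more than $4s+1$ apart in supremum norm, under both $A_I$ and $A_J$. Maximality gives $1\le CK/\sqrt{V_2}$, so $K\ge c\sqrt{V_2}$.

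Call the law of $t_b+W/2$ *block* $b$. Every mixture of blocks lies in the cube and has second-moment eigenvalues at most $1/4+1/2$. It therefore satisfies Assumption 1.

**The priors.** Put $\nu=K^{2/3}/20$ and $\lambda=\nu/K\le1/20$. We may assume $\nu\ge40$, since otherwise the bound follows by decreasing $c$. Independently, each block is *heavy* with probability $\lambda$ and is otherwise *light*. Heavy blocks have weight $1$ and light blocks have weight $\lambda$. The design mixes the blocks in proportion to their weights.

Let $L=(8s+1)^s$. Under hypothesis $I$, set $m=0$ on heavy blocks. On each light block, independently, let $m$ be the image of $A_IW$ under a uniformly random injection
$$\{-4s,\dots,4s\}^I\longrightarrow\{a/L,2a/L,\dots,a\}.$$
Distinct values of $A_IX$ are at least $1/2$ apart, and different blocks share none. Interpolating with disjoint translates of a fixed smooth bump gives $m=g(A_Ix)$. It meets the derivative bounds for small enough $a=a(s,\beta)\le1$. Define hypothesis $J$ in the same way. Errors are standard normal under both.

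By Markov's inequality, with probability at least $9/10$ there are at most $10\nu\le K/2$ heavy blocks. On this event the light blocks have total weight at least $\nu/2$, and they carry probability at least $1/21$.

On a light block, an $I$-move that stays in the support changes $m$ by at least $a/L$. Let $f$ be constant along that move. Its squared errors at the two endpoints sum to at least $a^2/(2L^2)$. Since $W$ is uniform, (10) shows that $f$ has mean squared error at least $a^2/(64L^2)$ on the block. By Lemma 3, on the above event the model lies in $\mathcal P$ and has target $I$, provided $\delta_0\le a^2/(1344L^2)$. The same holds for $J$.

**Indistinguishability.** Let each block supply a Poisson number of observations, with mean equal to its weight. After averaging over the prior, the blocks are independent.

Within one block, take as reference the law of $j$ independent copies of $(W,\varepsilon)$. Under hypothesis $B\in\{I,J\}$, a list of $j$ observations has density
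$$\frac{\lambda e^{-1}}{j!}+(1-\lambda)\frac{e^{-\lambda}\lambda^j}{j!}f_{B,j},$$
where $f_{B,j}$ is a mixture of normal likelihood ratios with means in $[0,1]$. By Jensen's inequality, $\int f_{B,j}^2\le e^j$.

A single value of a random injection is uniform, so $f_{I,j}=f_{J,j}$ for $j\le1$. The $\chi^2$-divergence for one block is therefore at most
$$\sum_{j\ge2}\frac{(\lambda^j/j!)^2\,2e^j}{\lambda e^{-1}/j!}\le2e^{1+e}\lambda^3\le83\lambda^3 .$$
The total Kullback–Leibler divergence is at most $83K\lambda^3=83/8000$. By Pinsker's inequality, the two hypotheses are within total variation $1/10$.

Suppose a selector succeeds with probability at least $3/4$ on these admissible models, using $n\le\nu/4$ observations. Apply it to the first $n$ observations of the Poisson sample, taken in random order. Given the model and the total count, these are i.i.d. from the model. On the admissible event above, fewer than $n$ are available with probability at most $e^{-\nu/16}$.

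Under each hypothesis, the selector thus succeeds with probability at least
$$\tfrac34-\tfrac1{10}-e^{-\nu/16}>0.55 .$$
The two success probabilities sum to at most $1.1$, a contradiction. Hence $n^\star(\mathcal P)>\nu/4\ge cV_2^{1/3}$. ∎

### B.3 Proof of Proposition 3

Use the prior of Appendix B.1 with $V(I)=V_1$. By (4), a fresh point $X_{n+1}$ is crowded with probability at most $Cn/\sqrt{V_1}\le1/2$.

If it is not crowded, condition on the sample, on $X_{n+1}$, and on all phases except the one indexed by $\lfloor A_IX_{n+1}\rfloor$. Then $\Phi(A_IX_{n+1})$ is uniform modulo $2\pi$. Its gradient is fixed, because $\psi'=0$ on $[0,1]$. Hence $m(X_{n+1})$ has conditional variance $a^2/2$. For a leaf $j$ under a node of $I$, $\partial_jm(X_{n+1})$ has conditional variance at least $a^2\Lambda^2/2$.

Both Bayes risks are therefore at least $a^2/4$. Clipping an estimator to $[-1,1]$ cannot increase its loss and bounds that loss by $4$. This gives the two probability statements.

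For the converse, apply Theorem 2 with $\eta=1/6$ and a majority vote to half of the sample. This finds $I^\star$ with probability tending to one uniformly. On the other half, average the responses over cells of side $h$ in the selected aggregates, within the region $|\tilde x_v|\le R\sqrt{N_v}$. Predict zero outside this region and on empty cells, and clip to $[-1,1]$.

A cell of probability $\pi$ has a binomial count $Z$ satisfying $\pi\,\mathbb E\{1/(Z+1)\}\le C/n$. Together with (5), this bounds the risk after correct selection by
$$\frac{s}{R^2}+(sh)^2+\frac{C(4R/h)^s\sqrt{V_1}}{n}.$$
The bound tends to zero if $R\to\infty$ and $h\to0$ slowly enough. ∎
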